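# Understanding When and by How Much Bell-Shaped Time Sampling Improves the Masks of Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) have been observed to train faster when the masking rate is drawn from a bell-shaped distribution. The main theorem of Hong et al. (2026) supports this observation: compared with uniform sampling, bell-shaped sampling makes a pattern less likely to contain $k$ consecutive masks or $k$ consecutive non-masks. That theorem concerns one criterion, gives only a sufficient condition, and does not measure the improvement. We remove all three restrictions. We prove that the success probability is log-concave, in the mask count and in the masking rate, for every system of bounds on the numbers of masks in contiguous windows. The same holds for soft convex penalties. Consequently, bell-shaped sampling strictly improves every nonconstant symmetric criterion of this kind, and we show that no other sampling does. For the original criterion on sequences of length $L$, the largest possible multiplicative gain is $\Theta\big(k/\log(1+\sqrt{2^k/L})\big)$, uniformly over $2\le k\le L$.

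## 1 Introduction

An MDM [2, 3] is trained by drawing a time $t\in[0,1]$, masking each token independently with probability $t$, and predicting the masked tokens. Hong et al. [1] argue that the locality of language makes two kinds of pattern wasteful. In a long masked stretch the targets have little nearby context, and in a long visible stretch the tokens have few nearby targets. They propose drawing $t$ from a bell-shaped distribution, and prove that this makes such stretches strictly less likely than uniform sampling does.

Their proof analyzes the coefficients of a generating function built for one threshold $k$, shared by masks and non-masks and by all positions. It therefore does not cover requirements that vary along a document, bounds on the local density of masks, or criteria that tolerate a few bad stretches. It also gives no estimate of the improvement. This leads to our question:

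> *For which notions of an efficient mask does bell-shaped time sampling help, and by how much?*

Our first contribution is a **log-concavity theorem for constraints on contiguous windows** (Proposition 3.1). The windows may overlap arbitrarily, and each may have its own hard or soft constraint. This strengthens the unimodality proved in [1], even for the criterion considered there.

Our second contribution is an **exact characterization of the beneficial time distributions** (Proposition 4.2). A distribution improves on uniform sampling for all nonconstant symmetric window criteria if and only if it is bell-shaped. For asymmetric criteria, a comparison theorem holds after the bell is recentered (Proposition 4.4).

Our third contribution is the **sharp order of the gain** for the criterion of [1], for all $L$ and $k$ (Proposition 4.3). It covers the Dirac-delta, Gaussian and Laplace samplers proposed there.

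## 2 Background

### 2.1 Preliminaries

We recall the setting of [1]. Other related work is discussed in Appendix A.

**Notation.** A mask pattern is a vector $\mathbf M\in\{0,1\}^L$, where $M^i=1$ means that position $i$ is masked. The set of patterns with $n$ masks is $\mathcal M_n$. A *window* is a set $I=(i,j]=\{i+1,\dots,j\}$ with $0\le i<j\le L$, and $\mathbf M(I)$ is its number of masks. A function $\psi:\mathbb Z\to[0,\infty)$ is *log-concave* if its support consists of consecutive integers and $\psi(n)^2\ge\psi(n-1)\psi(n+1)$ for all $n$. Finite sequences are extended by zero. We write $f\asymp g$ if $cg\le f\le Cg$ for absolute constants $c,C>0$.

**Time sampling.** Under $\mathbb P_t$, the $M^i$ are independent Bernoulli$(t)$ variables. Under $\mathbb P_\pi$, the time $t$ is first drawn from a Borel probability measure $\pi$ on $[0,1]$. Put

$$C_\pi(a)=\pi\big(\{t:|t-\tfrac12|\le a\}\big),\qquad a\ge0 .$$

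We write $\pi\succ\pi'$ if $C_\pi\ge C_{\pi'}$ everywhere and $C_\pi\ne C_{\pi'}$. A distribution is *bell-shaped* in the sense of [1, Definition 4.1] exactly when $\pi\succ\mathrm U$, where $\mathrm U$ is uniform on $[0,1]$.

**The existing guarantee.** Let $\mathcal E_k$ be the set of patterns with $k$ consecutive equal entries. Proposition 4.4 of [1] states that

$$\pi\succ\mathrm U\quad\Longrightarrow\quad \mathbb P_\pi(\mathbf M\notin\mathcal E_k)>\mathbb P_{\mathrm U}(\mathbf M\notin\mathcal E_k)\quad\text{for all }2\le k\le L. \tag{1}$$

### 2.2 A Shared Format for Efficiency Criteria

Avoiding $\mathcal E_k$ means that each window of length $k$ has between $1$ and $k-1$ masks. We allow any log-concave preference on any window.

**Definition 2.1 (Window score).** A *window score* is a function

$$W(\mathbf M)=\prod_{I}\psi_I\big(\mathbf M(I)\big),$$

where $I$ ranges over all windows and each $\psi_I$ is log-concave with support in $\{0,\dots,|I|\}$. It is *symmetric* if $W(\mathbf M)=W(\mathbf 1-\mathbf M)$ for all $\mathbf M$.

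The table gives examples. Unused windows have $\psi_I=1$ on $\{0,\dots,|I|\}$. Products of window scores are window scores, so the rows can be combined.

| Criterion | Factor $\psi_I(n)$ |
|---|---|
| $\mathbf M\notin\mathcal E_k$ | $\mathbf 1\{0<n<k\}$ on windows of length $k$ |
| No $k_1$ consecutive masks and no $k_0$ consecutive non-masks | $\mathbf 1\{n<k_1\}$ on length $k_1$, and $\mathbf 1\{n>0\}$ on length $k_0$ |
| Density bounds that depend on position and scale | $\mathbf 1\{a_I\le n\le b_I\}$ |
| Soft penalties | $e^{-\phi_I(n)}$ with $\phi_I$ convex |
| Weighting by the number of targets | $n$ on the window $(0,L]$ |

Each score has a *count profile* $q_W$ and a *time profile* $R_W$:

$$q_W(n)=\binom Ln^{-1}\sum_{\mathbf M\in\mathcal M_n}W(\mathbf M),\qquad R_W(t)=\mathbb E_t[W]=\sum_{n=0}^L\binom Ln t^n(1-t)^{L-n}q_W(n).$$

For the first row, we write $R_{L,k}(t)=\mathbb P_t(\mathbf M\notin\mathcal E_k)$.

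## 3 Why Efficient Masks Concentrate Around One Rate

For the indicator of $\mathbf M\notin\mathcal E_k$, both profiles are shown in [1] to be unimodal. A stronger property holds for every window score.

**Proposition 3.1.** *For every $L$ and every window score $W$, the sequence $q_W$ is log-concave and the function $R_W^{1/L}$ is concave on $[0,1]$. In particular, $R_W$ is log-concave.*

The proof, in Appendix B.1, conditions on the last position. A lattice inequality for prefix sums compares the two resulting profiles closely enough to carry an induction on $L$.

**The exponent is optimal.** The score $W=\prod_iM^i$ has $R_W(t)=t^L$, and no power of it larger than $1/L$ is concave.

**Contiguity cannot be dropped.** Let $L=5$, and require each of the sets $\{1,3\}$, $\{2,3\}$, $\{3,4\}$, $\{3,5\}$ to contain exactly one mask. This criterion is symmetric, and its success probability is $t(1-t)^4+t^4(1-t)$. The bell-shaped distribution $\delta_{1/2}$ achieves $1/16$, whereas uniform sampling achieves $1/15$.

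> **Finding 1.** Log-concave preferences on contiguous windows always give a single-peaked time profile. For non-contiguous sets, bell-shaped sampling can be worse than uniform sampling.

## 4 Comparing Time-Sampling Distributions

### 4.1 When Bell-Shaped Time Sampling Helps

A long sequence will usually contain some bad window, so we also count how many separate defects a pattern has.

**Definition 4.1 (Defect number).** Assign a tolerance $c_I\ge0$ to each window. Call $I$ *unbalanced* if $\big|2\mathbf M(I)-|I|\big|>c_I$. The *defect number* $\nu_c(\mathbf M)$ is the largest number of pairwise disjoint unbalanced windows.

If $c_I=k-1$ on windows of length $k$ and $c_I=|I|$ elsewhere, then $\nu_c=0$ exactly when $\mathbf M\notin\mathcal E_k$.

**Proposition 4.2.** *For time distributions $\pi$ and $\pi'$, the following are equivalent.*

* **(a)** $\pi\succ\pi'$.
* **(b)** *$\mathbb E_\pi[W]>\mathbb E_{\pi'}[W]$ for every $L$ and every nonconstant symmetric window score $W$.*
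* **(c)** *$\mathbb P_\pi(\nu_c\le j)>\mathbb P_{\pi'}(\nu_c\le j)$ for every $L$, all tolerances $c$, and every integer $j$ for which $\{\nu_c\le j\}$ is neither empty nor all of $\{0,1\}^L$.*
* **(d)** *$\mathbb P_\pi(\mathbf M\notin\mathcal E_k)>\mathbb P_{\pi'}(\mathbf M\notin\mathcal E_k)$ for all $2\le k\le L$.*

Appendix B.2 contains the proof. Statement (1) is the implication (a)$\Rightarrow$(d) for $\pi'=\mathrm U$, and the argument of [1] gives this implication for general $\pi'$ as well. The new parts are (b), (c) and the converse.

> **Finding 2.** Bell-shaped sampling improves all nonconstant symmetric window scores at once, and it makes every defect number stochastically smaller. No larger class of time distributions has these properties.

### 4.2 How Much It Helps

Define the *gain* of $\pi$ and the *critical width* by

$$\Gamma_{L,k}(\pi)=\frac{\mathbb P_\pi(\mathbf M\notin\mathcal E_k)}{\mathbb P_{\mathrm U}(\mathbf M\notin\mathcal E_k)},\qquad w=w_{L,k}=\frac1k\log\Big(1+\sqrt{2^k/L}\Big).$$

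In this notation, (1) says that $\Gamma_{L,k}(\pi)>1$.

**Proposition 4.3.** *Let $2\le k\le L$. All implied constants below are absolute.*

1. *If $C_\pi$ is concave on $[0,\tfrac12]$, then $\Gamma_{L,k}(\pi)\asymp C_\pi(w)/w$.*
2. *The largest gain over all time distributions is $\Gamma_{L,k}(\delta_{1/2})\asymp 1/w$. A truncated Gaussian or Laplace distribution with center $\tfrac12$ and scale $0<\sigma\le1$ has gain $\asymp1/\max(\sigma,w)$.*
3. *If $\pi$ has a bounded density $p$ that is continuous at $\tfrac12$, then $\Gamma_{L,k}(\pi)\to p(\tfrac12)$ along every sequence of pairs $(L,k)$ with $w\to0$.*

We prove this in Appendix B.3. For $L\ge2^k$, the optimal gain has order $k\,2^{-k/2}\sqrt L$. Narrowing a Gaussian or Laplace bell increases the gain in proportion to $1/\sigma$ until $\sigma$ reaches $w$, and only by a constant factor after that. For fixed $k$ and $L\to\infty$, the gain of the default Gaussian of [1], with $\sigma=0.1$, tends to $p(\tfrac12)\approx3.99$.

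The additive improvement can approach $1$. Take $L=\lfloor2^k/k\rfloor$ with $k\to\infty$. A union bound gives $\mathbb P_{\delta_{1/2}}(\mathbf M\notin\mathcal E_k)\ge1-2/k$, while part 2 gives $\mathbb P_{\mathrm U}(\mathbf M\notin\mathcal E_k)=O(\log k/k)$.

> **Finding 3.** For a symmetric unimodal sampler, the gain is determined up to absolute constants by the mass it places within $w_{L,k}$ of $t=\tfrac12$.

### 4.3 Where the Bell Should Be Centered

Long masked stretches and long visible stretches need not be equally harmful. Proposition 3.1 does not require symmetry, so it covers this case too.

**Proposition 4.4.** *Let $W$ be a window score with nonconstant $R_W$.*

1. *$R_W$ has a unique maximizer $t^*\in[0,1]$. If $\pi\ne\pi'$ and $\pi(J)\ge\pi'(J)$ for every closed interval $J\ni t^*$, then $\mathbb E_\pi[W]>\mathbb E_{\pi'}[W]$.*
2. *Suppose $W$ is the indicator of having neither $k_1$ consecutive masks nor $k_0$ consecutive non-masks, where $2\le k_1<k_0\le L$. Then $0<t^*<\tfrac12$.*

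The proof is in Appendix B.4. By part 1, replacing a uniform time $t$ with $t^*+\gamma(t-t^*)$ is a strict improvement for every $0\le\gamma<1$. The direction in part 2 agrees with the ablations of [1], where a center of $0.4$ performed better than a center of $0.6$.

## 5 Conclusion

The advantage of bell-shaped time sampling for mask patterns follows from a log-concavity property shared by all window scores. This property extends the guarantee of Hong et al. to position-dependent, soft and defect-tolerant criteria, and to asymmetric criteria after recentering. For the original criterion, bell-shapedness is necessary as well as sufficient, and the width $w_{L,k}$ determines the order of the gain. Appendix C describes the limitations of these results.

## Appendix A: Related Work

**Masking distributions for MDM training.** The closest work is [1], which introduced $\mathcal E_k$ and proved (1). We reuse two of its ingredients: integration over central intervals (Lemma B.3) and the generating function for runs (Lemma B.4). Huang and Mirzasoleiman [4] optimize the range of masking rates for parity problems, and Kim et al. [5] compare random masking with progressive unmasking. Those results concern learning in particular data models. Our converse uses the classical logarithmic scale of the longest run [6].

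**Height functions.** The prefix sums of a pattern weighted by $W$ form a height function with convex interactions. Log-concavity of height marginals in such models is known [7], and it also follows from discrete Prékopa–Leindler inequalities [8, 9]. In our setting this gives log-concavity of $\binom Ln q_W(n)$, which does not imply even unimodality of $q_W$. Proposition 3.1 shows that log-concavity survives division by the binomial coefficient. Related results for graph homomorphisms include the comparison of height differences with simple random walk [10] and strong log-concavity on trees [11].

**Ultra log-concavity.** Log-concavity after division by $\binom Ln$ is called ultra log-concavity. When the active windows are pairwise nested or disjoint, it follows for window scores from Liggett's convolution theorem [12]; see also [13]. Already $\mathcal E_k$ involves crossing windows. Ultra log-concavity is also known for independent sets of matroids [14, 15], but window constraints need not define a matroid. For example, forbidding adjacent masks at $L=3$ leaves the maximal sets $\{2\}$ and $\{1,3\}$. Comparing two sequences in order to control their sum is related to the synchronicity method of [16]. The passage from ultra log-concavity to concavity of an $L$-th root is known from the theory of Lorentzian polynomials [15], and we include a direct proof.

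## Appendix B: Proofs

We use the following standard property of a log-concave function $\psi$:

$$\psi(a)\psi(d)\le\psi(b)\psi(c)\qquad\text{if } b,c\in[a,d]\text{ and }a+d=b+c. \tag{2}$$

### B.1 Proof of Proposition 3.1

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

**Lemma B.1 (Four functions theorem [17]; see [9, Theorem 1.1]).** *Let $f_1,\dots,f_4:\mathbb Z^d\to[0,\infty)$ have finite support and satisfy $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ for all $x,y$. Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.*

Fix a window score $W$ with $L\ge2$, and let $N_n=\binom Lnq_W(n)$. Let $A_n$ and $B_n$ be the total scores of the patterns that have $n$ masks in the first $L-1$ positions and satisfy $M^L=0$ and $M^L=1$, respectively. Then $N_n=A_n+B_{n-1}$.

**Lemma B.2.** *The support of $(N_n)$ consists of consecutive integers, and for all $n$,*

$$A_{n-1}B_n\le A_nB_{n-1},\qquad A_{n+1}B_{n-2}\le A_nB_{n-1}. \tag{3}$$

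*Proof.* For $h=(h_0,\dots,h_L)\in\mathbb Z^{L+1}$, put

$$F(h)=\prod_{0\le i<j\le L}\psi_{(i,j]}(h_j-h_i).$$

The windows of length one force $F(h)=0$ unless all increments $h_i-h_{i-1}$ lie in $\{0,1\}$. In that case, $F(h)$ is the score of the pattern of increments.

We claim that $F(h)F(h')\le F(h\wedge h')F(h\vee h')$, and we check this one factor at a time. If $(h_i-h_i')(h_j-h_j')\ge0$, the factors for $(i,j]$ on the two sides agree. Otherwise, after exchanging $h$ and $h'$ if necessary, $h_i<h_i'$ and $h_j>h_j'$. The arguments on the right are then $h_j'-h_i$ and $h_j-h_i'$. They lie between $h_j'-h_i'$ and $h_j-h_i$ and have the same sum as these two numbers, so (2) applies.

For an index set $Q\ni0$, let $F_Q(u)$ be the finite sum of $F(h)$ over all $h$ with $h|_Q=u$. Apply Lemma B.1 to $F$ multiplied by the indicators that $h|_Q$ equals $u$, $v$, $u\wedge v$ and $u\vee v$. This gives

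$$F_Q(u)F_Q(v)\le F_Q(u\wedge v)F_Q(u\vee v). \tag{4}$$

First take $Q=\{0,L\}$, $u=(0,d)$ and $v=(s,s+a)$, where $0\le s\le d-a$. Then (4) reads $N_dN_a\le N_{a+s}N_{d-s}$, which proves the claim about the support.

Next take $Q=\{0,L-1,L\}$, so that $F_Q(x,y,y)=A_{y-x}$ and $F_Q(x,y,y+1)=B_{y-x}$. The following two choices in (4) give the two inequalities in (3).

| $u$ | $v$ | $u\wedge v$ | $u\vee v$ |
|---|---|---|---|
| $(1,n,n)$ | $(0,n,n+1)$ | $(0,n,n)$ | $(1,n,n+1)$ |
| $(0,n+1,n+1)$ | $(1,n-1,n)$ | $(0,n-1,n)$ | $(1,n+1,n+1)$ |

∎

*Proof of Proposition 3.1.* **The count profile.** We use induction on $L$, the case $L=1$ being trivial. Let $L\ge2$, $1\le n\le L-1$ and $r=L-n$. By Lemma B.2, it remains to prove

$$N_{n-1}N_{n+1}\le\frac{nr}{(n+1)(r+1)}\,N_n^2. \tag{5}$$

Fixing $M^L=e\in\{0,1\}$ turns $W$ into a window score on $L-1$ positions. Indeed, for $i\le L-2$ the factor of $(i,L]$ becomes the log-concave factor $\psi_{(i,L]}(\,\cdot+e)$ on $(i,L-1]$, and the factor of $\{L\}$ becomes a nonnegative constant.

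Put $a=A_n$ and $b=B_{n-1}$. The induction hypothesis gives

$$A_{n-1}A_{n+1}\le\alpha a^2,\qquad B_{n-2}B_n\le\beta b^2,\qquad \alpha=\frac{n(r-1)}{(n+1)r},\quad\beta=\frac{(n-1)r}{n(r+1)}.$$

These also hold in the boundary cases $r=1$ and $n=1$, because $A_L=B_{-1}=0$.

Let $X=A_{n-1}B_n$ and $Y=A_{n+1}B_{n-2}$. Then $XY\le\alpha\beta a^2b^2$, and (3) gives $X,Y\le ab$. If $ab>0$, expanding $(ab-X)(ab-Y)\ge0$ yields

$$X+Y\le ab+\frac{XY}{ab}\le(1+\alpha\beta)ab.$$

If $ab=0$, then $X=Y=0$ and the final bound still holds. Hence

$$N_{n-1}N_{n+1}=(A_{n-1}+B_{n-2})(A_{n+1}+B_n)\le\alpha a^2+\beta b^2+(1+\alpha\beta)ab.$$

Comparing the coefficients of $a^2$, $b^2$ and $ab$ verifies the identity

$$\frac{nr\,(a+b)^2}{(n+1)(r+1)}-\Big(\alpha a^2+\beta b^2+(1+\alpha\beta)ab\Big)=\frac{(na-rb)^2}{nr(n+1)(r+1)}.$$

The right side is nonnegative and $N_n=a+b$, so (5) follows.

**The time profile.** We may assume that $L\ge2$ and $W\not\equiv0$, so that $R=R_W$ is positive on $(0,1)$. Fix $t\in(0,1)$. The operator $(Tv)_n=(1-t)v_n+tv_{n+1}$ shortens a finite sequence by one term and keeps its support consecutive. It preserves log-concavity, because

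$$\begin{aligned}(Tv)_n^2-(Tv)_{n-1}(Tv)_{n+1}={}&(1-t)^2(v_n^2-v_{n-1}v_{n+1})+t^2(v_{n+1}^2-v_nv_{n+2})\\&+t(1-t)(v_nv_{n+1}-v_{n-1}v_{n+2}),\end{aligned}$$

and each bracket is nonnegative by (2). Thus $(u_0,u_1,u_2)=T^{L-2}q_W$ satisfies $u_1^2\ge u_0u_2$.

We have $R=T^Lq_W$ and $T=\mathrm{Id}+t\Delta$, where $\Delta$ is the forward difference. With $d_1=u_1-u_0$ and $d_2=u_2-2u_1+u_0$, it follows that

$$R=u_0+2td_1+t^2d_2,\qquad R'=L(d_1+td_2),\qquad R''=L(L-1)d_2.$$

Therefore

$$\frac{(R')^2}{L^2}-\frac{RR''}{L(L-1)}=d_1^2-u_0d_2=u_1^2-u_0u_2\ge0.$$

This is equivalent to $(R^{1/L})''\le0$. Continuity extends concavity to $[0,1]$. ∎

### B.2 Proof of Proposition 4.2

The first lemma is the integration step of [1, Appendix B.3].

**Lemma B.3.** *Let $R$ be a nonconstant polynomial that is symmetric about $\tfrac12$ and nondecreasing on $[0,\tfrac12]$. If $\pi\succ\pi'$, then $\int R\,d\pi>\int R\,d\pi'$.*

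*Proof.* For $t\in[0,1]$, we have $R(t)=R(0)+\int_0^{1/2}R'(\tfrac12-a)\mathbf 1\{|t-\tfrac12|\le a\}\,da$. Hence

$$\int R\,d\pi-\int R\,d\pi'=\int_0^{1/2}R'(\tfrac12-a)\big(C_\pi(a)-C_{\pi'}(a)\big)\,da.$$

The first factor is positive outside a finite set. The second is nonnegative, and by right-continuity it is positive on some interval. ∎

*Proof of Proposition 4.2.* By Proposition 3.1, the time profile of a symmetric window score has a symmetric concave $L$-th root. It is therefore nondecreasing on $[0,\tfrac12]$.

**(a)$\Rightarrow$(b).** Symmetry and (2) give

$$W(\mathbf M)^2=W(\mathbf M)W(\mathbf 1-\mathbf M)\ge\prod_I\psi_I(0)\psi_I(|I|)=W(\mathbf 0)^2.$$

So $W\ge W(\mathbf 0)$ everywhere. Since $W$ is nonconstant, $R_W(\tfrac12)>R_W(0)$, and Lemma B.3 applies.

**(a)$\Rightarrow$(c).** For $s\in\{0,\dots,L\}$, let $\tau(s)$ be the least $u\le L$ such that $(s,u]$ contains an unbalanced window. Set $\tau(s)=\infty$ if there is none, and set $\tau(\infty)=\infty$. For each pattern, $\tau$ is nondecreasing.

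Its iterates satisfy $\nu_c\ge j$ if and only if $\tau^j(0)<\infty$. Indeed, finite iterates supply disjoint unbalanced windows. Conversely, if $I_1,\dots,I_j$ are disjoint unbalanced windows listed from left to right, then $\tau^i(0)\le\max I_i$ by induction.

For finite $u$, the indicator of $\{\tau(s)>u\}$ is a symmetric window score. Hence $\tau(s)$ is stochastically nondecreasing in $t\in[0,\tfrac12]$.

Define $f_j(s,t)=\mathbb P_t(\tau^j(s)=\infty)$, which is nondecreasing in $s$. For finite $u$, the event $\{\tau(s)=u\}$ depends only on positions up to $u$, while $\tau^j(u)$ depends only on later positions. Thus

$$f_{j+1}(s,t)=\mathbb E_t\big[f_j(\tau(s),t)\big].$$

The function $f_0$ does not depend on $t$. If $f_j$ is nondecreasing in $t\in[0,\tfrac12]$, then for $t\le t'\le\tfrac12$,

$$\mathbb E_t\big[f_j(\tau(s),t)\big]\le\mathbb E_t\big[f_j(\tau(s),t')\big]\le\mathbb E_{t'}\big[f_j(\tau(s),t')\big].$$

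By induction, the polynomial $\mathbb P_t(\nu_c\le j)=f_{j+1}(0,t)$ is nondecreasing on $[0,\tfrac12]$. It is also symmetric about $\tfrac12$.

The pattern $\mathbf 0$ maximizes the imbalance of every window, and hence maximizes $\nu_c$. If the event $\{\nu_c\le j\}$ is neither empty nor everything, the polynomial therefore vanishes at $0$ and is positive at $\tfrac12$. Lemma B.3 now gives (c).

**(b)$\Rightarrow$(d) and (c)$\Rightarrow$(d).** Statement (d) is a special case of each. The event $\{\mathbf M\notin\mathcal E_k\}$ is nontrivial because it contains the alternating patterns and excludes $\mathbf 0$.

**(d)$\Rightarrow$(a).** Let $\bar t=\max(t,1-t)$. A union bound over windows and independence of disjoint windows give

$$1-2L\bar t^{\,k}\le R_{L,k}(t)\le(1-\bar t^{\,k})^{\lfloor L/k\rfloor}.$$

Fix $a\in(0,\tfrac12)$ at which both $C_\pi$ and $C_{\pi'}$ are continuous. Set $L_k=\lceil(\tfrac12+a)^{-k}\rceil$, which is at least $k$ for large $k$. As $k\to\infty$, the value $R_{L_k,k}(t)$ tends to $1$ if $|t-\tfrac12|<a$ and to $0$ if $|t-\tfrac12|>a$. Bounded convergence and (d) give $C_\pi(a)\ge C_{\pi'}(a)$.

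Right-continuity extends this inequality to all $a\in[0,\tfrac12)$, and both sides equal $1$ for larger $a$. If $C_\pi=C_{\pi'}$, the symmetry of $R_{L,k}$ would make the two sides of (d) equal. Hence $\pi\succ\pi'$. ∎

### B.3 Proof of Proposition 4.3

We first estimate how quickly $R_{L,k}$ falls away from its peak. Let

$$D(\varepsilon)=(1+\varepsilon)^k+(1-\varepsilon)^k-2 .$$

**Lemma B.4.** *There are absolute constants $c_1,c_2>0$ such that, for $2\le k\le L$ and $0\le\varepsilon\le\tfrac1{10}$,*

$$\tfrac15\,e^{-c_2L2^{-k}D(\varepsilon)}\le\frac{R_{L,k}\big(\frac{1+\varepsilon}2\big)}{R_{L,k}(\frac12)}\le5\,e^{-c_1L2^{-k}D(\varepsilon)} .$$

*Proof.* For $k=2$, the ratio is $(1-\varepsilon^2)^{\lfloor L/2\rfloor}$ and $D(\varepsilon)=2\varepsilon^2$, so the claim holds. Assume $k\ge3$, and put $t=(1+\varepsilon)/2$.

**Reduction to a growth rate.** Write $R_\ell=R_{\ell,k}(t)$ for every $\ell\ge1$. Since $R_{\ell+\ell'}\le R_\ell R_{\ell'}$, Fekete's lemma gives

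$$\Lambda(t):=\lim_\ell R_\ell^{1/\ell}=\inf_\ell R_\ell^{1/\ell}\le1 .$$

Join two patterns outside $\mathcal E_k$ by inserting two entries between them, each opposite to its neighbor in the original patterns. No old run grows, and each new run has length at most $2<k$. Each inserted entry has probability at least $0.45$, so $R_{\ell+\ell'+2}\ge\frac15R_\ell R_{\ell'}$.

Iterating gives $R_{j(L+2)-2}\ge5^{1-j}R_L^j$. Taking $j$-th roots and letting $j\to\infty$ gives $\Lambda(t)^{L+2}\ge R_L/5$. Hence

$$\Lambda(t)^L\le R_{L,k}(t)\le5\Lambda(t)^L. \tag{6}$$

**An equation for the growth rate.** Let $S(u)=1+u+\dots+u^{k-1}$, $P=S-1$ and $g=1/S$. Decomposing a pattern into maximal runs, as in [1], gives

$$\sum_{\ell\ge1}R_\ell z^\ell=\big(P(x)+P(y)+2P(x)P(y)\big)\sum_{j\ge0}\big(P(x)P(y)\big)^j,\qquad x=tz,\quad y=(1-t)z.$$

Thus the radius of convergence $1/\Lambda(t)$ is the unique $z>0$ with $P(x)P(y)=1$. Write this root as $z=2m$, so that $x=m(1+\varepsilon)$ and $y=m(1-\varepsilon)$. The equation is equivalent to

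$$g(x)+g(y)=1. \tag{7}$$

Since $y\le x$, we have $y+y^2\le P(y)\le1$. Hence $y<0.62$ and $x\le\frac{11}9y<0.76$. The identity $g(u)=1-u+u^kg(u)$ and (7) give

$$2m=1+x^kg(x)+y^kg(y)\in[1,\,1+0.76^k].$$

Consequently $m\in[\tfrac12,0.76]$ and $m^k\asymp2^{-k}$. Let $m_0$ be the value of $m$ at $\varepsilon=0$. It satisfies the same bounds, and $2g(m_0)=1$.

**Curvature of $g$.** On $[0,0.76]$ we have $S\asymp1$ and $S'\asymp1$, so $-g'\asymp1$. Differentiating $(1-u)S=1-u^k$ gives

$$(1-u)S'=S-ku^{k-1},\qquad(1-u)S''=2S'-k(k-1)u^{k-2}.$$

It follows that

$$(1-u)\big(2(S')^2-SS''\big)=ku^{k-2}\big((k-1)S-2uS'\big)=ku^{k-2}\sum_{j=0}^{k-1}(k-1-2j)u^j.$$

The last sum equals $(1-u)\sum_{j=1}^{k-1}j(k-j)u^{j-1}$. Therefore

$$g''(u)=\frac{ku^{k-2}}{S(u)^3}\sum_{j=1}^{k-1}j(k-j)u^{j-1}\asymp k(k-1)u^{k-2}\qquad\text{on }[0,0.76],$$

because the sum lies between $k-1$ and $(k-1)/0.24^2$.

For $f\in C^2$, we have $f(m+d)+f(m-d)-2f(m)=\int_{-d}^d(d-|s|)f''(m+s)\,ds$. Apply this with $d=m\varepsilon$, both to $g$ and to $u\mapsto u^k$. By (7),

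$$2\big(g(m_0)-g(m)\big)=g(x)+g(y)-2g(m)\asymp m^kD(\varepsilon)\asymp2^{-k}D(\varepsilon).$$

Since $-g'\asymp1$, we conclude that

$$\log\frac{\Lambda(1/2)}{\Lambda(t)}=\log\frac m{m_0}\asymp m-m_0\asymp2^{-k}D(\varepsilon).$$

Together with (6), this proves the lemma. ∎

**Lemma B.5.** *Let $\varphi(a)=R_{L,k}(\tfrac12+a)/R_{L,k}(\tfrac12)$. There are absolute constants $c>0$ and $K\ge1$ such that*

$$\varphi(a)\ge c\quad(0\le a\le w/10),\qquad\varphi(a)\le e^{10-a/(2Kw)}\quad(0\le a\le\tfrac12).$$

*Proof.* We have $w<\tfrac12$, since $L\ge2$ and $1+2^{(k-1)/2}<e^{k/2}$ for $k\ge2$. We first show that

$$(e^{k\varepsilon/4}-1)^2\le D(\varepsilon)\le(e^{k\varepsilon}-1)^2\qquad(0\le\varepsilon\le\tfrac1{10}). \tag{8}$$

The upper bound follows from $D(\varepsilon)\le e^{k\varepsilon}+e^{-k\varepsilon}-2$. For the lower bound, put $j=\lfloor k/2\rfloor\ge k/3$. Bernoulli's inequality and the binomial expansion give

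$$D(\varepsilon)\ge(1+\varepsilon)^k-1-k\varepsilon\ge(1+\varepsilon)^{2j}-1-2j\varepsilon\ge\big((1+\varepsilon)^j-1\big)^2.$$

Now use $\log(1+\varepsilon)\ge3\varepsilon/4$.

If $a\le w/10$, then $\varepsilon=2a\le\min(w,\tfrac1{10})$, and (8) gives $L2^{-k}D(\varepsilon)\le1$. Lemma B.4 yields $\varphi(a)\ge e^{-c_2}/5$.

For the upper bound, choose $K\ge1$ with $5e^{-c_1K^2}\le e^{-1}$, and put $a_1=2Kw$. Proposition 3.1 and symmetry give $\varphi\le1$. The claim is therefore immediate when $a\le10a_1$.

Suppose $a>10a_1$. Then $a_1<\tfrac1{20}$, so (8) applies at $\varepsilon=2a_1$ and gives

$$D(2a_1)\ge\Big(\big(1+\sqrt{2^k/L}\big)^K-1\Big)^2\ge K^2\,2^k/L.$$

Thus $\varphi(a_1)\le e^{-1}$ by Lemma B.4. Since $\varphi$ is log-concave and $\varphi(0)=1$, we get $\varphi(a)\le\varphi(a_1)^{a/a_1}\le e^{-a/a_1}$. ∎

*Proof of Proposition 4.3.* **Part 1.** The function $C_\pi$ is nonnegative and concave on $[0,\infty)$. Hence $C_\pi(w/10)\ge C_\pi(w)/10$, and $C_\pi(jw)\le jC_\pi(w)$ for $j\ge1$. Lemma B.5 gives

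$$\frac c{10}\,C_\pi(w)\le\int\varphi(|t-\tfrac12|)\,d\pi(t)\le C_\pi(w)\sum_{j\ge1}j\,e^{10-(j-1)/(2K)}.$$

Therefore

$$\mathbb P_\pi(\mathbf M\notin\mathcal E_k)\asymp C_\pi(w)\,R_{L,k}(\tfrac12). \tag{9}$$

This applies to $\mathrm U$, for which $C_{\mathrm U}(w)=2w$. Dividing the two estimates proves part 1.

**Part 2.** The function $R_{L,k}$ is maximized at $\tfrac12$, and $C_{\delta_{1/2}}\equiv1$. This gives the first claim. The other two densities are proportional to $f(|t-\tfrac12|/\sigma)$, with $f(u)=e^{-u^2/2}$ or $f(u)=e^{-u}$. As $f$ is decreasing, $C_\pi$ is concave. For $\sigma\le1$,

$$C_\pi(w)=\frac{\int_0^{w/\sigma}f}{\int_0^{1/(2\sigma)}f}\asymp\min(1,w/\sigma),$$

and part 1 applies.

**Part 3.** The gain is the integral of $p$ against the probability density $R_{L,k}/\int_0^1R_{L,k}$. By (9) and Lemma B.5, this density is $O\big(w^{-1}e^{-|t-1/2|/(2Kw)}\big)$. Its mass outside any fixed neighborhood of $\tfrac12$ tends to zero as $w\to0$. Since $p$ is bounded and continuous at $\tfrac12$, the integral tends to $p(\tfrac12)$. ∎

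### B.4 Proof of Proposition 4.4

**Part 1.** Write $R=R_W$. By Proposition 3.1, its maximizers form an interval. This interval is a single point $t^*$, because $R$ is a nonconstant polynomial. Outside a finite set, $R'$ is positive on $(0,t^*)$ and negative on $(t^*,1)$. By Fubini's theorem,

$$R(t^*)-\mathbb E_\pi[W]=\int_0^{t^*}|R'(u)|\,\pi\big([0,u)\big)\,du+\int_{t^*}^1|R'(u)|\,\pi\big((u,1]\big)\,du.$$

The hypothesis, applied to $J=[u,1]$ and $J=[0,u]$, shows that each tail probability here is at most the corresponding one for $\pi'$. Thus $\mathbb E_\pi[W]\ge\mathbb E_{\pi'}[W]$. Equality would force the two distribution functions to agree almost everywhere, and hence $\pi=\pi'$.

**Part 2.** Call $\mathbf M$ admissible if $W(\mathbf M)=1$. Alternating patterns are admissible and $\mathbf 0$ is not, so $t^*>0$. It suffices to prove that

$$R'(\tfrac12)=2^{1-L}\sum_{\mathbf M\text{ admissible}}\big(\#\text{masks}-\#\text{non-masks}\big)<0 .$$

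Group the maximal runs of each pattern into consecutive pairs, starting from the left. At most one final run is left over. Let $a_i$ and $b_i$ be the lengths of the masked and the unmasked run in the $i$-th pair. The summand is $\sum_i(a_i-b_i)$ plus the signed length of the leftover run.

Fix $i$, and consider the admissible patterns that have an $i$-th pair. Among those with $b_i<k_1$, exchanging the lengths $a_i$ and $b_i$ is an involution that negates $a_i-b_i$. All the others have $a_i<k_1\le b_i$. So the total contribution of the $i$-th pair is nonpositive. For $i=1$ it is negative, because the pattern consisting of $k_1$ zeros followed by $1,0,1,0,\dots$ is admissible.

Now consider the admissible patterns whose leftover run is shorter than $k_1$. Reverse the order of the two runs within each pair, and complement the leftover run. This is an involution on these patterns, and it negates the leftover contribution. A leftover run of length at least $k_1$ must be unmasked, so it contributes negatively. The total leftover contribution is therefore nonpositive, and $R'(\tfrac12)<0$. ∎

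## Appendix C: Limitations

Like (1), our results describe the distribution of mask patterns. They do not bound the convergence rate of an optimizer, and the gain $\Gamma_{L,k}$ should not be read as a training speedup. We report no experiments. Proposition 4.3 is specific to $\mathcal E_k$, and its absolute constants have not been optimized. Finally, the example in Section 3 shows that the comparison theorem does not extend to arbitrary neighborhoods, such as those of an image grid or a dependency tree.
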